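# How Much Must Tuning Curves Sharpen? Tight Sample Bounds for All Hebbian Rules

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

Tuning curves sharpen during learning, and it has been proposed that they do so to save samples. The theoretical support for this proposal compares two particular algorithms. It leaves open whether a better plasticity rule would do equally well with a static code. We answer this question for all Hebbian rules in the bump coding model of Meier, Dang-Nhu and Steger, in which a Lipschitz mapping from $d_A$ to $d_B$ dimensions is learned from scalar error feedback. Assume smooth tuning curves, proportional widths in the input and output populations, and polynomially many neurons. Then the best rule with the best static width needs $\varepsilon^{-\alpha+o(1)}$ samples to reach error $\varepsilon$, where

$$\alpha=d_A+\frac{d_B}{d_A+d_B+1}.$$

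If the widths may shrink by a factor $\varepsilon^{-\kappa}$, the optimal exponent is $\max\{d_A,(1-\kappa)\alpha\}$. Sharpening by a polynomial factor is therefore necessary and sufficient for the information theoretical exponent $d_A$. The static lower bound holds even if the rule is told the target mapping. It is matched by a simple local rule under which good responses arise at random, improve, and spread to neighbouring inputs. We also show that a broad output code, or a suitable order of the inputs, can replace sharpening.

**Keywords** sample efficiency · neural tuning curves · Hebbian plasticity · lower bounds · nucleation and growth

## 1 Introduction

How fast a neural circuit learns depends on its plasticity rule and on the code in which it represents the task. The two are hard to separate. If a network learns slowly with one code and quickly with another, the first code may simply have been paired with a poor rule. To show that a property of the code is needed for fast learning, one has to exclude every rule that could make up for its absence. Here, we do this for the sharpening of tuning curves.

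The *tuning curve* of a neuron is its firing rate as a function of a stimulus or movement parameter. Tuning curves become narrower with experience and during development [2, 3]. Meier, Dang-Nhu and Steger [1] proposed sample efficiency as the function of this change. They considered two populations of tuned neurons that learn a Lipschitz mapping from scalar error feedback. With $n$ neurons per dimension, their algorithm with static width reaches error $\varepsilon$ after $O(\varepsilon^{-d_A-d_B}\log n)$ samples. Their algorithm with shrinking width needs $O(\varepsilon^{-d_A}\log n)$ samples, which is optimal up to the logarithm. Both statements are upper bounds, so they do not show that a static code is slower. The authors expected the advantage of sharpening to extend to many plasticity mechanisms, and its size to depend on the mechanism.

An example shows what any such mechanism is up against. Suppose that an arm learns to reach for targets, and that synapses learn only when the neurons on both sides are active together, as in three-factor rules [4]. After a trial, the network can favour a movement slightly different from the one it just made, for a target slightly different from the one it just saw. In both cases "slightly" means within a tuning width. Any other new movement is a blind guess. With narrow tuning, good movements must therefore be found by chance, improved in small steps, and passed from target to target. With broad and smooth tuning this process is fast, but the network cannot respond differently enough to nearby targets.

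Related to this work, tuning width has mostly been studied through the precision of a code [5, 6]. Learning speed has been analyzed for gradient and perturbation methods [7, 8, 9] and for a Hebbian method for linear regression [10]. Baldi and Sadowski [11] studied the information that local rules must receive in deep networks. We know of no earlier lower bound that separates static from sharpening codes for all Hebbian rules.

The contributions of this paper are as follows. We prove a *speed limit* for narrow tuning, which holds for all Hebbian rules and for policy gradient, and a *resolution limit* for broad tuning, which holds for all synaptic configurations. We give a local rule that attains the speed limit. Together, these results determine the optimal sample exponent for every amount of sharpening. Finally, we show that both the proportionality of the two widths and the random order of the inputs are needed for this conclusion.

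## 2 Results

A population $A$ with tuning width $a$ encodes a random input $x$. It drives a population $B$ with tuning width $b$, in which a bump of activity forms at a random position $y$. The network then receives the feedback $L(x,y)=|y-f(x)|$, where $f$ is a 1-Lipschitz target mapping. Its *error* is the expected feedback on a new input.

We call a synapse *fresh* as long as its two neurons have never been active in the same trial. A *Hebbian rule* is restricted only in how it treats fresh synapses. Either all fresh synapses of an input neuron have the same strength (a *symmetric* rule), or their strengths and the widths do not depend on the target (an *oblivious* rule). All other synapses may be set arbitrarily. Section 3 contains the formal definitions. Throughout, we write

$$d=d_A+d_B+1,\qquad \beta=\frac{d_B}{d},\qquad \alpha=d_A+\beta .$$

### 2.1 Static and dynamic widths

Our upper bounds use the *record rule*. Every input neuron remembers the best feedback it has taken part in, and keeps its synapses to the output bump that earned it.

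**Theorem 1 (Static widths).** *With static widths proportional to $\varepsilon$, the record rule reaches error $\varepsilon$ after $O(\varepsilon^{-\alpha}\log^{1/d}(1/\varepsilon))$ samples.*

Since $\alpha<d_A+1$, the output dimension adds less than one to the exponent, whereas it adds $d_B$ for the static algorithm of [1]. The next theorem shows that no further improvement is possible.

**Theorem 2 (Lower bounds).**

*(a) A Hebbian rule whose widths never exceed $a$ and $b$, where $b\ge\varepsilon$, needs $\Omega(a^{-d_A}b^{-\beta})$ samples to reach error $\varepsilon$, even if it knows the target. The same bound holds for policy gradient. Among symmetric rules with widths $O(\varepsilon)$, Theorem 1 is optimal up to a constant factor, on every target.*

*(b) If the tuning curves are smooth, $n$ is polynomial in $1/\varepsilon$, and both widths are at least $\varepsilon^{1-\eta}$ for a fixed $\eta>0$, then there is a target on which no synaptic configuration has error $\varepsilon$.*

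The exponent in (a) has a short intuitive explanation. After $T$ samples, each input neuron has been active about $\tau=Ta^{d_A}$ times. Influence travels about $\tau$ widths through the input space, so the response to a given input draws on about $\tau^{d_A+1}$ trials. Each of these supplies at most one blind guess, and a guess can be moved by about $\tau$ widths in the output space. The reachable outputs thus have volume about $\tau^{d_A+1}(\tau b)^{d_B}$. This must be of order one, which requires $\tau$ to be of order $b^{-\beta}$.

Part (a) forces the code to be broad at some time, and part (b) forces it to be narrow at the end. This gives our main result. As in [1], the two widths are proportional.

**Theorem 3 (Dynamic widths).** *Let the tuning curves be smooth and $n$ polynomial in $1/\varepsilon$. Suppose that the widths may shrink by a factor of at most $\varepsilon^{-\kappa}$, where $0\le\kappa\le1$. Then the optimal number of samples over all Hebbian rules that learn from feedback is*

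$$\varepsilon^{-\max\{d_A,\ (1-\kappa)\alpha\}+o(1)} .$$

The case $\kappa=0$ covers every static width. The information theoretical exponent $d_A$ is reached if and only if

$$\kappa\ \ge\ \kappa_*=\frac{\beta}{\alpha}=\frac{d_B}{(d_A+1)(d_A+d_B)} .$$

For one-dimensional mappings, the best static code needs $\varepsilon^{-4/3+o(1)}$ samples. To get by with $\varepsilon^{-1+o(1)}$ samples, the width must shrink from at least $\varepsilon^{3/4+o(1)}$ to at most $\varepsilon^{1-o(1)}$.

### 2.2 Alternatives to sharpening

For $0<\delta\le 1/8$, define

$$m(b,\delta)=\log(1/\delta)+\big(b^{-d_B}\log(1/\delta)\big)^{1/d}.$$

**Theorem 4 (Broad outputs and ordered inputs).**

*(a) Let the tuning curves be smooth and the populations large enough. With static input width a small constant times $\varepsilon$ and any static output width $b\ge\varepsilon$, the optimal number of samples over symmetric rules is $\Theta(\varepsilon^{-d_A}m(b,\varepsilon))$.*

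*(b) With both widths static and proportional to $\varepsilon$, the record rule needs only $O(\varepsilon^{-d_A}\log(1/\varepsilon))$ samples if the inputs are presented along a suitable path.*

In particular, a static code with narrow input tuning and output tuning of constant width is optimal up to a logarithm. The formal statements and all proofs are in the supplementary material.

## 3 Methods

We use the model analyzed in [1] with three changes. Boundary conditions are periodic, inputs are continuous, and bumps are round with an arbitrary profile.

### 3.1 Bump coding scheme

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|u-v|$ denote the Euclidean distance on a torus. A *target* is a 1-Lipschitz mapping $f:\mathbb T^{d_A}\to\mathbb T^{d_B}$. The populations $A\subset\mathbb T^{d_A}$ and $B\subset\mathbb T^{d_B}$ are the grids of spacing $1/n$. We identify a neuron with its preferred value.

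A *profile* is a non-increasing function $g:[0,\infty)\to[0,1]$ with $g(0)=1$ that is positive exactly on $[0,1)$. It is *smooth* if $z\mapsto g(|z|)$ is infinitely differentiable on $\mathbb R^{d_A}$ and $\mathbb R^{d_B}$. The indicator of $[0,1)$ gives binary neurons, and $g(u)=\exp(1-1/(1-u^2))$ on $[0,1)$ gives smooth bell shaped curves. For widths $a,b\in(0,1/8]$, the rates of neurons $i\in A$ and $j\in B$ are

$$\phi_i(x)=g(|x-i|/a),\qquad \psi_j(y)=g(|y-j|/b).$$

A neuron is *active* if its rate is positive. The sum $Z(b)=\sum_{y\in B}\psi_j(y)$ does not depend on $j$. By symmetry, it also equals $\sum_{j\in B}\psi_j(y)$ for every $y\in B$.

### 3.2 Network architecture and error measure

Synapse $(i,j)$ has a release probability $p_{ij}\in[0,1]$. Given input $x$, the bump with center $y\in B$ receives the *drive* $s(x,y)$, and the output is drawn from the activation distribution used in the analysis of [1]:

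$$s(x,y)=\sum_{i,j}\phi_i(x)\,p_{ij}\,\psi_j(y),\qquad \Pr(y\mid x)=\frac{e^{s(x,y)}-1}{\sum_{y'\in B}(e^{s(x,y')}-1)} .\tag{1}$$

If all drives vanish, the output is uniform.

The inputs $x_1,x_2,\dots$ are independent and uniform. Trials $1,\dots,T$ are used for training, and trial $T+1$ is the test. The *error after $T$ samples* is $\mathbb E[L(x_{T+1},y_{T+1})]$.

### 3.3 Hebbian rules

Before $x_t$ is drawn, a *rule* chooses the widths $a_t,b_t$ and all probabilities $p_{ij}$ for trial $t$. Its choice may depend on its own randomness $\omega$, on all earlier inputs and outputs, and on $f$. The rule *learns from feedback* if it depends on $f$ only through the earlier values $L(x_u,y_u)$.

Synapse $(i,j)$ is *fresh* in trial $t$ if there is no earlier trial in which both $i$ and $j$ were active. A rule is *Hebbian* if it has one of the following properties.

- **Symmetric.** In every trial and for every $i$, all fresh synapses $(i,j)$ have the same probability.
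- **Oblivious.** In every trial $t$, the widths and a table of default probabilities are determined by $\omega,x_1,\dots,x_{t-1}$ alone, and every fresh synapse has its default probability.

Symmetric rules include all three-factor rules with uniform initial synapses, also when combined with weight decay, presynaptic normalization and widths that adapt to the feedback. Oblivious rules allow random or structured initial connectivity. The two algorithms analyzed in [1] have both properties.

We also consider *policy gradient* [12] with static widths and uniform initial synapses. It adds $\zeta_t\,\partial\log\Pr(y_t\mid x_t)/\partial p_{ij}$ to $p_{ij}$ and clips the result to $[0,1]$. The scalar $\zeta_t$ is arbitrary, and there is no update if all drives vanish.

A rule has *sharpening factor at most $\rho$* if there is a number $\sigma$ such that, in every run, $a_t\le\rho\sigma$ for all $t$ and $a_{T+1}\ge\sigma$. Static rules have sharpening factor one.

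### 3.4 The record rule

Every input neuron $i$ holds a *record* $\ell_i$, and every synapse holds a *trace* $e_{ij}$. The *score* of a trial is $L(x_t,y_t)+a_t+b_t$. Adding the widths makes trials with different widths comparable. The exploration parameter $\gamma$ equals $1$ during training and $0$ in the test.

**Algorithm 1: Record rule.**

1. Set $\ell_i=\infty$ and $e_{ij}=1/|B|$ for all $i$ and $j$.
2. In each trial, use $p_{ij}=(e_{ij}+\gamma/|B|)/(2|A|)$, and observe the output $y$ and the score $v$.
3. For every active input neuron $i$ with $v<\ell_i$, set $\ell_i=v$ and $e_{ij}=\psi_j(y)/Z(b)$ for all $j$.

The rule learns from feedback. It is symmetric, since the fresh synapses of a neuron have trace $1/|B|$ before its first record and trace $0$ afterwards.

The variant with *gain control* uses static widths. After a predetermined number of trials, and in the test, it replaces the probabilities in step 2 by

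$$p_{ij}=\Big(\frac{b}{r_i}\Big)^2\frac{Z(b)\,e_{ij}}{(na)^{d_A}\,Q},\qquad r_i=\ell_i-b+a,\qquad Q=\sum_{j\in B}\psi_j(0)^2, \tag{2}$$

with $p_{ij}=0$ if $\ell_i=\infty$. Neurons with good records thus drive the output more strongly. This variant is also symmetric.

## 4 Discussion

### 4.1 Related work in machine learning and probability

The record rule is an elitist evolution strategy [13] run on overlapping receptive fields. It is close to multi-task MAP-Elites [14, 15], which stores the best solution for each task and tries variations of it on similar tasks. The idea of halving the widths in phases is taken from [1]. Vastola and Rajan [16] found a related benefit of adapting the exploration noise of policy gradient in a linear model. Following a continuous path of inputs, as in Theorem 4(b), is used in goal babbling [17].

The balance between rare random seeds and their linear growth is classical in the theory of nucleation [18, 19] and in spatial evolution [20]. Tracing influence backwards in time is a standard tool for particle systems [21]. In those models the growth mechanism is given. The additional point here is that no rule, however it chooses the synapses it controls, can beat such a process. The resolution limit is an entropy argument in the manner of Kolmogorov and Tikhomirov [22], as used for networks with bounded coefficients in [23].

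### 4.2 Scope of the model

The lower bounds allow far more computation than a synapse could perform. The record rule needs only the activity on both sides of a synapse, a global signal, and one number stored in the presynaptic neuron.

Several cases are not covered. We do not treat hidden layers, moving preferred values, or postsynaptic normalization that carries feedback to the synapses of inactive inputs. The speed limit holds for binary neurons, but the resolution limit needs smoothness, because differences of overlapping rectangles have arbitrarily fine structure. What local rules can achieve with broad rectangular tuning remains open. Our upper bounds assume exact feedback, and their constants grow with the dimensions. We report no simulations.

### 4.3 Functional role of tuning curve width

In [1], the benefit of broad tuning is attributed to the number of synapses that are updated per sample. Our lower bound permits every non-fresh synapse to be rewritten in every trial. The obstacle it identifies is the distance that information can travel in one trial.

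The two populations play different roles. In Theorem 4(a), the input width sets the precision, and the output width sets the extra cost of finding the right response. A circuit can therefore avoid sharpening by combining narrow sensory tuning with broad motor tuning. It pays for this early in learning: by inequality (4) below, a code with static input width $a$ has error bounded away from zero throughout the first $a^{-d_A}$ samples.

The theory predicts that sharpening matters most when both codes must end up narrow and experience arrives in random order. Under these conditions, $\kappa_*$ quantifies how much sharpening is needed.

### 4.4 Conclusion

We asked whether the advantage of sharpening tuning curves survives optimization over the plasticity rule. In the bump coding model it does. The best static code loses a factor $\varepsilon^{-d_B/(d_A+d_B+1)+o(1)}$, and sharpening by a factor $\varepsilon^{-\kappa_*+o(1)}$ is necessary and sufficient to remove this loss.

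# Supplementary Material

## A Mathematical analysis

### A.1 Formal statement of the theorems

Constants depend only on $d_A$, $d_B$, $g$, and on $K,\eta,\kappa,\Lambda$ where these occur. The constants $c,C>0$ may change from line to line, and $n_0$ is a sufficiently large constant. Statements about $\varepsilon$ hold for all sufficiently small $\varepsilon$. We write $\lambda=\log(1/\varepsilon)$.

**Theorem 5 (Upper bounds).** *Let $16a\le b\le1/8$ and $na\ge n_0$. The following hold for every target.*

*(a) Let $R\ge0$ be an integer with $2^Rb\le1/8$. The record rule, started with widths $(2^Ra,2^Rb)$ and halving them $R$ times at predetermined trials, has error $O(b)$ after*
$$O\big((2^Ra)^{-d_A}\,m(2^Rb,b)+a^{-d_A}\log(1/b)\big)$$
*samples.*

*(b) If $g$ is smooth and $na^2\ge n_0$, the record rule with gain control and static widths $(a,b)$ has error $O(a)$ after $O(a^{-d_A}m(b,a))$ samples.*

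*(c) If $b=16a$, there is a sequence of $O(a^{-d_A}\log(1/a))$ training inputs, independent of the target, after which the record rule with static widths $(a,b)$ has error $O(a)$.*

**Theorem 6 (Speed limit).** *Let $a\le1/8$, $\varepsilon\le b\le1/8$ and $n\ge1/\varepsilon$. Consider a rule with $a_t\le a$ and $b_t\le b$ in all trials. It need not learn from feedback.*

*(a) If the rule is symmetric and has error at most $\varepsilon$ after $T$ samples on some target, then $T\ge c\,a^{-d_A}m(b,\varepsilon)$.*

*(b) If the rule is oblivious or is policy gradient, and has error at most $\varepsilon$ after $T$ samples on every constant target, then $T\ge c\,a^{-d_A}(\lambda+b^{-\beta})$.*

**Theorem 7 (Resolution limit).** *Let $g$ be smooth, fix $K>1$ and $0<\eta<1$, and let $1/\varepsilon\le n\le\varepsilon^{-K}$. There is a target on which every network with $a,b\ge\varepsilon^{1-\eta}$ has error at least $2\varepsilon$, whatever its synaptic probabilities.*

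**Theorem 8 (Optimal exponent).** *Let $g$ be smooth, fix $K>1$, $\Lambda\ge16$ and $\kappa\in[0,1]$, and let $C/\varepsilon\le n\le\varepsilon^{-K}$ for a sufficiently large constant $C$. Consider the Hebbian rules that learn from feedback, satisfy $b_t=\Lambda a_t$, and have sharpening factor at most $\varepsilon^{-\kappa}$. The least $T$ for which one of them has error at most $\varepsilon$ on every target after $T$ samples is $\varepsilon^{-\max\{d_A,(1-\kappa)\alpha\}+o(1)}$ as $\varepsilon\to0$.*

Theorem 1 is Theorem 5(a) with $R=0$. Theorem 2 follows from Theorems 6 and 7, and Theorem 3 is Theorem 8. Theorem 4 follows from Theorems 5(b), 5(c) and 6(a).

### A.2 Notation and preliminary lemmas

A ball of radius $r$ in $\mathbb T^D$ has volume between $c\min\{1,r\}^D$ and $(2r)^D$. It contains at most a fraction $(2r+1/n)^D$ of the grid points. If $nr\ge\sqrt D$, it contains at least a fraction $c\min\{1,r\}^D$. In particular, $Z(b)$ and $Q$ are $\Theta((nb)^{d_B})$ when $nb\ge n_0$.

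We use the Chernoff bound in the following form.

> **(C)** Suppose that $k$ stages must be completed in order, and that every trial completes the current stage with conditional probability at least $p$. Then $\lceil 2k/p\rceil$ trials complete all stages with probability at least $1-e^{-k/4}$.

In the rest of this section we consider Algorithm 1 with non-increasing widths. The current widths $(a,b)$ satisfy $b\ge16a$ and $na\ge n_0$. If neuron $i$ has a finite record, let $x^i,y^i,a^i,b^i$ be the input, output and widths of the trial that set it. If $i$ is active for the current input $x$, then $|x^i-x|\le a^i+a$. The Lipschitz condition gives

$$|y^i-f(x)|\le L(x^i,y^i)+a^i+a=\ell_i-b^i+a. \tag{3}$$

**Lemma 9 (Output distribution).** *Choose $i$ with probability proportional to $\phi_i(x)$, then $j$ with probability $(e_{ij}+\gamma/|B|)/(1+\gamma)$, and then $y$ with probability $\psi_j(y)/Z(b)$. Under (1), every output has between half and twice the probability that it has in this experiment. Consequently:*

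1. *During training, every output has probability at least $1/(4|B|)$.*
2. *In the test, if all active input neurons have records at most $5b/4$, then $L(x,y)\le3b$.*

*Proof.* The traces of each input neuron sum to one. Hence $s(x,y)\le1$, and so $s\le e^s-1\le2s$. The experiment returns $y$ with probability proportional to $s(x,y)$, which proves the first claim.

For $\gamma=1$, the experiment is an equal mixture of the uniform distribution and another distribution. This gives item 1. For $\gamma=0$, the output lies within $b^i+b$ of $y^i$ for some active $i$. By (3), its feedback is at most $\ell_i+a+b\le 3b$. □

**Lemma 10 (One step).** *Let $x$ be the current training input. Suppose that an earlier trial had an input within $a/2$ of $x$ and score at most $v$. Suppose also that the widths have never changed or that $v\le3b$. Then, conditioned on $x$ and the past, the current score is at most $\max\{v-b/8,\,5b/4\}$ with probability at least a constant $c_0>0$.*

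*Proof.* Every neuron $i$ with $|i-x|<a/2$ was active in the earlier trial, so $\ell_i\le v$. The experiment of Lemma 9 picks such a neuron with probability at least $c$. Fix one. Either hypothesis gives $b\le b^i\le3b$, and (3) gives $|y^i-f(x)|\le v-b+a$.

Let $y\in B$ lie within $b/2$ of $y^i$. Each of the at least $c(nb)^{d_B}$ neurons $j$ within $b/4$ of $y^i$ has $e_{ij}\ge g(1/4)/Z(b^i)$ and $\psi_j(y)\ge g(3/4)$. Thus, given $i$, the experiment returns $y$ with probability at least $c(nb)^{-d_B}$.

Move from $y^i$ towards $f(x)$ along a shortest path, by the distance $\min\{3b/8,|y^i-f(x)|\}$, and call the endpoint $w$. All grid points within $b/8$ of $w$ lie within $b/2$ of $y^i$. So the output is one of them with probability at least $c$. In that case the score is at most

$$\max\{v-b+a-3b/8,\,0\}+b/8+a+b\le\max\{v-b/8,\,5b/4\},$$

because $a\le b/16$. □

We say that a point $z$ is *served* at widths $(a,b)$ once a trial with these widths has had an input within $a/8$ of $z$ and score at most $5b/4$. From then on, all neurons within $a/2$ of $z$ have records at most $5b/4$.

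**Lemma 11 (Transport).** *Suppose that a trial with input $x'$ and score at most $v$ has occurred, and that the following trials use widths $(a,b)$. Suppose that the widths have never changed or that $v\le3b$. Let $z$ be a point and let $k\ge\max\{8|x'-z|/a,\,8v/b\}$ be an integer. Then, with probability at least $1-e^{-k/4}$, the point $z$ is served within the next $\lceil C_1ka^{-d_A}\rceil$ trials, where $C_1$ is a constant.*

*Proof.* Choose points $z_0=x',z_1,\dots,z_k=z$ with consecutive distances at most $a/8$. Stage $u$ is completed by a trial with input within $a/8$ of $z_u$ and score at most $\max\{v-ub/8,5b/4\}$. Such an input is within $3a/8$ of the input that completed stage $u-1$, or of $x'$ if $u=1$. By Lemma 10, every trial completes the current stage with probability at least $c\,a^{d_A}$. Now apply (C). □

### A.3 Static widths

**Lemma 12 (Nucleation).** *Let $0<\delta\le1/8$. With static widths $(a,b)$, every fixed point $z$ is served within $O(a^{-d_A}m(b,\delta))$ trials with probability at least $1-2\delta$.*

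*Proof.* Let $k=\lceil Cm(b,\delta)\rceil\ge32$ and $N=\lceil C_1ka^{-d_A}\rceil$. Call a trial a *seed* if its input is within $ka/8$ of $z$ and its feedback is at most $kb/16$. A seed has score at most $kb/8$. By Lemma 9, every trial is a seed with conditional probability at least

$$c\min\{1,ka\}^{d_A}\min\{1,kb\}^{d_B}.$$

If $kb\le1$, the first $N$ trials therefore contain no seed with probability at most $\exp(-ck^db^{d_B})$. If $kb>1$, we use $\min\{1,ka\}\ge a$ and obtain the bound $\exp(-ck)$. For large $C$, both bounds are at most $\delta$, and so is $e^{-k/4}$. Given a seed, apply Lemma 11 to the next $N$ trials. □

**Proof of Theorem 5(a) for $R=0$.** Condition on the test input $x$, which is independent of the training. Cover the ball of radius $a$ around $x$ by $O(1)$ balls of radius $a/2$. By Lemma 12 with $\delta=b$, all their centers are served with probability $1-O(b)$. In that case Lemma 9 bounds the test feedback by $3b$. Since the feedback is always at most $\sqrt{d_B}/2$, the error is $O(b)$. □

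**Proof of Theorem 5(c).** Take a sequence of $O(a^{-d_A})$ points, with consecutive distances at most $a/2$, that passes within $a/8$ of every point of $\mathbb T^{d_A}$. A path through a fine grid will do. Put $\lceil8\sqrt{d_B}/b\rceil+1$ copies of its first point in front, and present each entry $\lceil C\log(1/a)\rceil$ times in a row.

The first trial has score at most $\sqrt{d_B}$. By Lemma 10 and a union bound, with probability at least $1-a$, every later block contains a trial that lowers the current bound $v$ on the score to $\max\{v-b/8,5b/4\}$. The bound then reaches $5b/4$ during the initial copies and stays there, so every point is served. Lemma 9 completes the proof. □

For Theorem 5(b), we need the output distribution under gain control. The probabilities (2) are at most one, because $r_i\ge2a$, $Q\ge cnb$ and $na^2\ge n_0$.

**Lemma 13 (Gain control).** *Let $g$ be smooth and use the probabilities (2). Let $x$ be an input whose active neurons all have $r_i\le b/3$. Put*
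$$\pi_i=\phi_i(x)/(na)^{d_A},\qquad r^{-2}=\sum_i\pi_ir_i^{-2},\qquad \Delta=|y-f(x)|.$$
*Then $\mathbb E[\Delta]\le Cr$. Moreover, for every fixed $\theta\in(0,1]$ and $n_0$ large enough in terms of $\theta$, we have $\Pr(\Delta\le\theta r)\ge c_\theta>0$.*

*Proof.* We have $\sum_i\pi_i=\Theta(1)$, and hence $ca\le r\le Cb$. For $z\in B$, let $\Psi_z$ be the vector $(\psi_j(z))_{j\in B}$, and let $\Gamma(z)=\langle\Psi_0,\Psi_z\rangle/Q$. Then $1-\Gamma(z)=\|\Psi_0-\Psi_z\|^2/(2Q)$.

Since $g$ is Lipschitz, $1-\Gamma(z)\le C|z|^2/b^2$. Conversely, we claim that

$$1-\Gamma(z)\ge|z|^2/(16b^2)\qquad\text{for }|z|\le4b .$$

For $|z|\ge2b$ this holds because $\Gamma(z)=0$. For $0<|z|<2b$, let $M=\lceil2b/|z|\rceil$. Then $2b\le M|z|\le4b\le1/2$, so $\Psi_0$ and $\Psi_{Mz}$ have disjoint supports. The triangle inequality and translation invariance give $\sqrt{2Q}\le M\|\Psi_0-\Psi_z\|$, which proves the claim.

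By (2),

$$s(x,y)=\sum_i\pi_i(b/r_i)^2\,\Gamma(y-y^i)=b^2/r^2-U(y),$$

where $U(y)=\sum_i\pi_i(b/r_i)^2(1-\Gamma(y-y^i))$. By (3), $|y^i-f(x)|\le r_i$. Therefore

$$\Delta^2/2-r_i^2\le|y-y^i|^2\le2\Delta^2+2r_i^2 .$$

We obtain $U(y)\le C(1+\Delta^2/r^2)$ for all $y$, and $U(y)\ge\Delta^2/(32r^2)-C$ if $\Delta\le3b$. If $\Delta>3b$, then $s(x,y)=0$. If $\Delta\le b/6$, then $|y-y^i|\le b/2$ for all active $i$. In this case $\Gamma(y-y^i)\ge c$, so $s\ge c$ and $e^s-1\ge ce^s$.

Thus the weight $e^{s(x,y)}-1$ is at most $Ce^{b^2/r^2}e^{-\Delta^2/(32r^2)}$ everywhere. It is at least $ce^{b^2/r^2}$ on the ball $\Delta\le\min\{r,b/6\}$, whose radius is at least $cr$. Summing over the grid shows that the total weight is $\Theta(e^{b^2/r^2}(nr)^{d_B})$, and both statements follow. □

**Proof of Theorem 5(b).** Condition on the test input $x^*$. Run Algorithm 1 for the number of trials in Lemma 12 with $\delta=a$. With probability $1-O(a)$, the point $x^*$ and the centers of $O(1)$ balls of radius $a/2$ that cover the ball of radius $2a$ around $x^*$ are all served. From then on, all neurons within $2a$ of $x^*$ have $r_i\le b/4+a\le b/3$. Now switch to (2). Lemma 13 applies to every input $x$ within $a/8$ of $x^*$.

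Suppose that an earlier trial with input within $a/8$ of $x^*$ had feedback at most $\ell$. All neurons within $a/2$ of $x$ were active in it, so they have $r_i\le\ell+2a$. Hence $r\le C'(\ell+2a)$ for a constant $C'\ge1$. By Lemma 13 with $\theta=1/(4C')$, the current feedback is at most $(\ell+2a)/4\le\max\{\ell/2,a\}$ with probability at least $c$.

Since $x^*$ is served, we can start with $\ell=b/4$. Apply (C) with $k=\lceil4\log(1/a)\rceil$ stages. With probability at least $1-a$, we reach $\ell=a$ within $O(a^{-d_A}\log(1/a))$ further trials. In the test we then have $r\le3C'a$, so the expected feedback is $O(a)$. The failure events contribute $O(a)$. □

### A.4 Dynamic widths

**Proof of Theorem 5(a).** For $q=0,\dots,R$, phase $q$ uses the widths $(a^{(q)},b^{(q)})=2^{R-q}(a,b)$. Phase $0$ has the length given by Lemma 12 with $\delta=b$. Phase $q\ge1$ has $\lceil C_1k\,(a^{(q)})^{-d_A}\rceil$ trials, where $k=\lceil24+8\log(1/b)\rceil$. These lengths form a geometric series up to rounding, so their sum is $O(a^{-d_A}\log(1/b))$.

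Fix a point $z$. It is served in phase $0$ with probability at least $1-2b$. Suppose it is served in phase $q-1$. Then some trial had an input within $a^{(q)}/4$ of $z$ and score at most $5b^{(q)}/2\le3b^{(q)}$. By Lemma 11, it is served in phase $q$ with probability at least $1-b^2$.

Since $R\le1/b$, the point $z$ is served in phase $R$ with probability at least $1-3b$. The covering argument from the case $R=0$ now gives error $O(b)$. □

### A.5 Lower bounds

#### A.5.1 The speed limit

In this section, $a$ and $b$ are the upper bounds on the widths from Theorem 6, and $\tau=Ta^{d_A}$. Write $u\to t$ if $u<t$ and $|x_u-x_t|<2a$. The *past* $\mathcal P$ consists of $T+1$ and all trials from which a directed path leads to $T+1$. It depends only on the inputs.

**Lemma 14 (Size of the past).** *Let $C_2=e^24^{d_A}$, and let $k\ge C_2(\tau+1)$ be an integer. With probability at least $1/2$, the following event $G$ holds.*

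1. *Every directed path to $T+1$ has fewer than $k$ edges.*
2. *$|\mathcal P|\le k^{d_A+1}$.*
3. *Every $t\in\mathcal P$ has at most $Ck$ predecessors $u\to t$.*

*Proof.* The expected number of paths with $k$ edges that end in $T+1$ is at most

$$\binom Tk(4a)^{d_Ak}\le(e4^{d_A}\tau/k)^k\le e^{-k}\le1/4 .$$

If item 1 holds, all inputs in the past lie within $2ak$ of $x_{T+1}$. The expected number of training inputs in this ball is at most $\tau(4k)^{d_A}$. By Markov's inequality, with probability at least $3/4$ there are at most $4\tau(4k)^{d_A}\le k^{d_A+1}-1$ of them. So items 1 and 2 hold together with probability at least $1/2$.

Item 3 follows from item 1. Cover the ball of radius $2a$ around $x_t$ by $O(1)$ sets of diameter less than $2a$. The predecessors with inputs in one such set form a directed path to $t$, which extends to $T+1$. □

Call $y\in B$ *warm* in trial $t$ if $|y-y_u|<2b$ for some $u\to t$, and *cold* otherwise.

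**Lemma 15 (Cold outputs).** *If $y$ is cold in trial $t$, then every synapse with $\phi_i(x_t)\psi_j(y)>0$ is fresh. Under a symmetric rule, all cold outputs have the same probability.*

*Proof.* Suppose that $i$ and $j$ were both active in a trial $u<t$. Then $x_u$ and $x_t$ are both at distance less than $a$ from $i$. Likewise, $y_u$ and $y$ are both at distance less than $b$ from $j$. So $y$ is warm.

For a symmetric rule, let $\bar p_i$ be the common probability of the fresh synapses of $i$. The drive of a cold output is $Z(b_t)\sum_i\phi_i(x_t)\bar p_i$, which does not depend on $y$. □

We first derive the logarithmic term in both parts of Theorem 6. With probability at least $(1-(4a)^{d_A})^T\ge e^{-C\tau}$, the test has no predecessor. On this event, the output is uniform for a symmetric rule and for policy gradient. For an oblivious rule, its distribution does not depend on the target. Thus

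$$\text{error}\ \ge\ c\,e^{-C\tau}. \tag{4}$$

This holds for every target in the first two cases, and on average over constant targets in the third. Error at most $\varepsilon$ therefore implies $\tau\ge c\lambda$.

**Proof of Theorem 6(a).** We first show that there are constants $c_3,C_3$ such that, for every integer $k\ge C_2(\tau+1)$ with $kb\le c_3$,

$$\text{error}\ \ge\ \tfrac12\,kb\,\exp(-C_3k^db^{d_B}). \tag{5}$$

Condition on $\omega$ and on an input sequence in $G$. Given the earlier outputs, $y_t$ still has the distribution (1), because later inputs are independent of the first $t$ trials.

Let $t\in\mathcal P$. By item 3 of Lemma 14 and $nb\ge1$, the fraction of warm outputs is at most $Ck(5b)^{d_B}$. This is at most $1/2$ if $c_3$ is small. By Lemma 15, each cold output then has probability at most $2/|B|$.

Let $H$ be the ball of radius $3kb$ around $f(x_{T+1})$. It contains at most a fraction $(7kb)^{d_B}\le1/4$ of $B$. So, given the earlier outputs, $y_t$ is cold and in $H$ with probability at most $2(7kb)^{d_B}\le1/2$. The probability that this happens for no $t\in\mathcal P$ is at least

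$$\big(1-2(7kb)^{d_B}\big)^{k^{d_A+1}}\ge\exp(-4\cdot7^{d_B}k^db^{d_B}).$$

On this event, start at the test. As long as the current output is warm, move to a predecessor whose output is within $2b$ of it. After fewer than $k$ moves we reach a cold output, and it lies outside $H$. Hence $L(x_{T+1},y_{T+1})\ge3kb-2kb=kb$. This proves (5).

Now let $M=(\lambda b^{-d_B})^{1/d}$. If $M\le\lambda$, the theorem follows from (4). Otherwise $\lambda^{d-1}<b^{-d_B}$. This gives $\lambda\le1/b$, and so $(Mb)^d=\lambda b^{d_A+1}\le1$.

Take $k=\lfloor\delta M\rfloor$, where $\delta\le c_3$ is a constant with $C_3\delta^d\le\beta/2$. Since $M>\lambda$ is large,

$$c_3\ge kb\ge\tfrac\delta2\,b^{1-\beta}\ge\tfrac\delta2\,\varepsilon^{1-\beta}.$$

If $k\ge C_2(\tau+1)$, then (5) gives error at least $\frac\delta4\varepsilon^{1-\beta/2}>\varepsilon$, a contradiction. So $\tau+1>k/C_2$, and hence $\tau\ge cM$. □

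For an oblivious rule, the cold outputs need not be equally likely. The rule might try to steer its guesses by suppressing the outputs that it already controls. The next lemma shows that it still gains only one guess per trial.

We run the rule on all targets at once, with the same inputs and the same $\omega$. Let $E_{t,y}$ be independent standard exponential variables. We realize (1) by letting $y_t$ maximize $(e^{s(x_t,y)}-1)/E_{t,y}$, with ties broken in favour of the smaller $E_{t,y}$. Call this the *race* of trial $t$.

**Lemma 16 (One guess per trial).** *For an oblivious rule, and for policy gradient, there are points $z_t$ that do not depend on the target and have the following property. Define recursively*

$$W_t=\{y\in B:\operatorname{dist}(y,S_u)<2b\text{ for some }u\to t\},\qquad S_t=W_t\cup\{z_t\}.$$

*Then $y_t\in S_t$ for every $t$ and every target.*

*Proof.* If $W_t=B$, take $z_t=0$. Otherwise we proceed as follows.

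For an oblivious rule, let $z_t$ be the winner of the race restricted to $B\setminus W_t$, with drives computed from the default probabilities. By induction, $W_t$ and $z_t$ do not depend on the target, and $y_u\in S_u$ for $u<t$. So every output outside $W_t$ is cold, and by Lemma 15 it has its default drive. If the winner of the full race lies outside $W_t$, it also wins the restricted race, and thus equals $z_t$.

For policy gradient, let $z_t$ minimize $E_{t,y}$ over $B\setminus W_t$. We may take $a$ and $b$ in this paragraph to be upper bounds on the static widths, as before. Call $(i,j)$ *remote* in trial $t$ if $\operatorname{dist}(j,S_u)\ge b$ for every $u<t$ in which $i$ was active. We show by induction that all remote synapses of an input neuron have the same probability. This holds initially. If it holds in trial $t$, then every synapse that contributes to the drive of an output $y\notin W_t$ is remote. The drive therefore has a constant value $\bar s$ outside $W_t$, and it follows that $y_t\in S_t$.

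Writing $s(y)=s(x_t,y)$, the update of $p_{ij}$ before clipping is

$$\zeta_t\,\phi_i(x_t)\left[\frac{\psi_j(y_t)\,e^{s(y_t)}}{e^{s(y_t)}-1}-\frac{\sum_y\psi_j(y)\,e^{s(y)}}{\sum_y(e^{s(y)}-1)}\right].$$

It vanishes if $i$ is inactive. If $\operatorname{dist}(j,S_t)\ge b$, then $\psi_j(y_t)=0$ and the second numerator equals $Z(b_t)e^{\bar s}$. So the update is the same for all such $j$, which completes the induction. □

**Proof of Theorem 6(b).** If $b^{-\beta}\le\lambda$, the claim follows from (4). Otherwise let $k=\lfloor\delta b^{-\beta}\rfloor>4$, where $\delta$ is a constant with $6^{d_B}\delta^d\le1/2$. Suppose that $k\ge C_2(\tau+1)$.

On $G$, following the recursion of Lemma 16 backwards shows that $y_{T+1}$ lies within $2kb$ of one of the at most $k^{d_A+1}$ points $z_t$ with $t\in\mathcal P$. Let the target be a uniformly random constant. It is independent of $G$ and of these points. It lies within $3kb$ of one of them with probability at most

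$$k^{d_A+1}(6kb)^{d_B}\le6^{d_B}\delta^d\le1/2 .$$

The error, averaged over the target, is therefore at least $kb/4>\varepsilon$, a contradiction. Hence $\tau+1>k/C_2$, and so $\tau\ge cb^{-\beta}$. □

#### A.5.2 The resolution limit

Choose $h\in[2^{d_A+7}\varepsilon,\,2^{d_A+8}\varepsilon]$ such that $1/h$ is an integer. Partition $\mathbb T^{d_A}$ into $N=h^{-d_A}$ cubes $D$ of side $h$. For signs $\theta=(\theta_D)$, define

$$f_\theta(x)=\big(\theta_D\operatorname{dist}(x,\partial D),\,0,\dots,0\big)\qquad\text{for }x\in D .$$

Each $f_\theta$ is 1-Lipschitz. The *core* of $D$ is the concentric cube of side $h/2$. Let

$$B_\pm=\{y\in B:\ |y|\le h,\ \pm y_1>0\},$$

with coordinates taken in $[-1/2,1/2)$. These two sets are nonempty, disjoint and of equal size. If $x$ lies in the core of $D$, then

$$y\notin B_{\theta_D}\quad\Longrightarrow\quad|y-f_\theta(x)|\ge h/4. \tag{6}$$

**Proof of Theorem 7.** Let $\sigma=\varepsilon^{1-\eta}$ and $\delta=1/(15|B|)$. The proof has three steps.

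*Step 1: A confident decision survives a small change of the drive.* Suppose that $\Pr(y\in B_+\mid x)\ge3/4$. We first show that some drive exceeds one. If all drives vanish, the output is uniform and $\Pr(y\in B_+\mid x)\le(3h)^{d_B}$. If they are at most one and not all zero, then

$$\Pr(y\mid x)\le \frac{2s(x,y)}{\sum_{y'}s(x,y')}\le\frac{2}{Z(b)},$$

and so $\Pr(y\in B_+\mid x)\le C(h/b)^{d_B}=o(1)$. Both cases contradict the assumption. Hence the denominator $F$ in (1) is at least one, and

$$\frac{\sum_{y\in B_+}e^{s(x,y)}}{\sum_{y\in B_-}e^{s(x,y)}}\ \ge\ \frac{3F/4+|B_+|}{F/4+|B_+|}\ \ge\ 1+\frac{2}{5|B|}\ \ge\ e^{3\delta}.$$

For a function $\tilde s$, define $\chi_{\tilde s}(x)=+1$ if $\sum_{B_+}e^{\tilde s(x,y)}\ge\sum_{B_-}e^{\tilde s(x,y)}$, and $\chi_{\tilde s}(x)=-1$ otherwise. If $|\tilde s-s|\le\delta$ for $|y|\le h$, we conclude that $\chi_{\tilde s}(x)=+1$. In the same way, $\Pr(y\in B_-\mid x)\ge3/4$ implies $\chi_{\tilde s}(x)=-1$.

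*Step 2: There are few drives.* View $s$ as a function of continuous variables $(x,y)$. Its partial derivatives of order $\nu$ are bounded by $C(\nu)|A||B|\sigma^{-\nu}$. Partition $\mathbb T^{d_A}$ into cubes of side $w=1/\lceil\varepsilon^{-(1-\eta/2)}\rceil$. Note that $h\le w\le\varepsilon^{\eta/2}\sigma$.

On the product of such a cube with $\{|y|\le h\}$, replace $s$ by its Taylor polynomial of degree $\nu-1$ at the center. The remainder is at most $C(\nu)|A||B|\varepsilon^{\nu\eta/2}$. This is at most $\delta/2$ if we fix $\nu>2K(d_A+2d_B)/\eta$.

In coordinates rescaled by $w$, the coefficients of the polynomial are $O(|A||B|)$. Round them to multiples of $c\delta$, which changes the polynomial by at most $\delta/2$. Each coefficient now takes one of $\varepsilon^{-O(1)}$ values. We obtain a family $\mathcal N$ of functions with

$$\log|\mathcal N|=O(w^{-d_A}\lambda)=o(N),$$

such that the drive of every network with $a,b\ge\sigma$ is within $\delta$ of a member of $\mathcal N$ for $|y|\le h$.

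*Step 3: Some target is missed by all of them.* Fix $\tilde s\in\mathcal N$ and choose $\theta$ uniformly at random. Let $\xi_D$ be the fraction of the core of $D$ on which $\chi_{\tilde s}\ne\theta_D$. The $\xi_D$ are independent, lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, their average is at most $1/4$ with probability at most $e^{-N/8}$. Since $|\mathcal N|<e^{N/8}$, there is a $\theta$ for which the average exceeds $1/4$ for all $\tilde s\in\mathcal N$.

Take any network with $a,b\ge\sigma$, and its approximation $\tilde s\in\mathcal N$. The core points with $\chi_{\tilde s}(x)\ne\theta_D$ have measure at least $2^{-d_A}/4$. By Step 1, at each of them the output misses $B_{\theta_D}$ with probability at least $1/4$. By (6), the error on $f_\theta$ is at least $2^{-d_A-6}h\ge2\varepsilon$. □

### A.6 The optimal exponent

**Proof of Theorem 8.** For the upper bound, let $\kappa'=\min\{\kappa,\kappa_*\}<1$. Apply Theorem 5(a) with $b$ a small constant times $\varepsilon$, with $a=b/\Lambda$, and with $R=\lfloor\kappa'\log_2(1/\varepsilon)\rfloor$. The sharpening factor is $2^R\le\varepsilon^{-\kappa}$, and the initial widths are $\Theta(\varepsilon^{1-\kappa'})$. The number of samples is

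$$O\big(\varepsilon^{-(1-\kappa')\alpha}\lambda^{1/d}+\varepsilon^{-d_A}\lambda\big).$$

Since $(1-\kappa_*)\alpha=d_A$, this has the stated exponent.

For the lower bound, consider a rule as in the theorem that has error at most $\varepsilon$ on every target after $T$ samples.

We first recall the information theoretical bound, which appears in [1] for feedback with a bounded number of bits. Choose the target $f_\theta$ at random. If $T\le N/2$, then with probability at least $2^{-d_A-1}$ the test input lies in the core of a cube $D$ that contains no training input. On this event the output is independent of $\theta_D$, because the rule learns from feedback. By (6), the average error is at least $2^{-d_A-4}h>\varepsilon$. Hence $T\ge c\,\varepsilon^{-d_A}$, which settles the case $\kappa=1$.

Now let $\kappa<1$ and fix $0<\eta<1-\kappa$. Let $\sigma$ be the number in the definition of the sharpening factor. If $\sigma\ge\varepsilon^{1-\eta}$, then both widths in the test are always at least $\varepsilon^{1-\eta}$, which contradicts Theorem 7. So $\sigma<\varepsilon^{1-\eta}$, and in all trials the widths are at most

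$$a=\varepsilon^{1-\kappa-\eta},\qquad b=\Lambda a\in[\varepsilon,1/8].$$

Theorem 6 gives

$$T\ \ge\ c\,a^{-d_A}b^{-\beta}\ \ge\ c\,\varepsilon^{-(1-\kappa-\eta)\alpha}.$$

Since $\eta$ can be taken arbitrarily small, the theorem follows. □
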